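# Stable smooth variational principles for monotone proximal subproblems are as expensive as solving them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the proximal subproblem for a monotone $L$-Lipschitz operator $F$, with parameter $\lambda$, can be rewritten as an unconstrained minimization, saddle point or stationary point problem whose gradient is cheap to evaluate. Any number of auxiliary variables is allowed. The new objective must have a Lipschitz gradient and an error bound. Its stationary point must depend on $F$, and determine the solution, in a Lipschitz way. Let $B$ bound the constants involved, and let $\ell=\lambda L\ge 8$. In dimension at least $(\ell/\theta)^4$, we prove that computing a single gradient from scratch, to relative accuracy $\theta\le(9B)^{-24}$, takes $\Omega(\ell\ln(1/\theta))$ calls to $F$ in the worst case. This holds for randomized procedures with access to all local information on $F$, and it is matched by solving the subproblem. In infinite dimensions, no bounded number of calls gives exact gradients. For strongly convex-concave objectives and $\theta\le10^{-3}B^{-5}$, an $\Omega(\ell)$ bound holds already in dimension $\ell^4\ln(\ell B)$. In this sense, Lipschitz monotone problems have no efficient black-box reduction to convex minimization or to saddle point problems.

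**Key words.** variational inequalities – proximal point subproblems – merit function – error bound – saddle point problems – oracle complexity

## 1. Introduction

The theory of merit functions aims to bring equilibrium problems within the reach of optimization [17]. This paper is concerned with the price of doing so.

Let $\mathcal H$ be a real Hilbert space, $C\subset\mathcal H$ a closed convex set, and $F:\mathcal H\to\mathcal H$ a monotone $L$-Lipschitz operator. The proximal point method for the associated variational inequality solves a sequence of subproblems
$$0\in\lambda T(y)+y-x,\qquad T:=F+N_C, \tag{1}$$
where $N_C$ is the normal cone. Solodov and Svaiter [18] associated with (1) the merit function
$$S(y,v)=\|\lambda v+y-x\|^2+2\lambda\sup_{w\in T(u)}\langle v-w,u-y\rangle .$$
They proved that $S$ is strongly convex in $(y,v)$ and provides an error bound. Thus one auxiliary variable turns every monotone subproblem into a strongly convex minimization problem. They also pointed out that $S$ cannot in general be computed. Their implementable algorithm replaces it with an upper bound, obtained from the regularized gap function of Auchmuty [2] and Fukushima [8]. That function is cheap, but for Lipschitz $F$ it need be neither convex nor differentiable.

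The same difficulty affects the convex representations of Fitzpatrick [7] and Ghoussoub [9], and the saddle functions of Krauss [14]. They exist for every maximal monotone operator, but are defined through global operations on its graph. Tractable reformulations are known under structural assumptions; see Aghassi, Bertsimas and Perakis [1], and Juditsky and Nemirovski [10].

It is natural to ask whether some other choice of objective and auxiliary variables works for all Lipschitz monotone operators. A reduction to convex-concave saddle point problems looks especially plausible, because in the strongly monotone case the two classes have the same order of first-order complexity [20]. To exclude such a reduction it is not enough to show that particular functions, or even all representations of the operator, are hard to evaluate. A reduction only has to preserve the solution, and it may work in an unrelated space.

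We give a negative answer for unconstrained reformulations which are smooth, have an error bound, and are stable under perturbations of $F$ (Definition 1). Theorem 1 shows that, in high dimension and at high accuracy, one gradient of such a reformulation costs as much as solving (1) to the same relative accuracy, up to an absolute factor. No convexity is assumed there. Theorem 2 treats strongly convex-concave reformulations with sufficiently accurate gradients. It gives a bound of order $\lambda L$ even when their condition number is exponentially large in the dimension.

The closest earlier result we know is due to Kornowski and Shamir [12]. Under an invariance assumption and a bound on the query radius, they show that a Lipschitz function cannot be smoothed efficiently with dimension-free constants. The proof of Theorem 1 also plays smoothness against hidden Lipschitz variation. Here, however, no function is prescribed for approximation, and neither assumption is made. We use the chain constructions of oracle complexity [16], with the random rotations and flat regions of [19, 6]; see also [15]. Genericity arguments, of which Lemma 1 is an instance, are familiar from relativized complexity theory [5].

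Section 2 defines the model, eliminates the auxiliary variables, and constructs the hard operators. The two lower bounds are proved in Sect. 3, and their scope is discussed in Sect. 4.

## 2. Variational principles for proximal subproblems

For lower bounds it suffices to take $C=\mathcal H$. Replacing $F$ by $\lambda F(x+\cdot)$, we write (1) as
$$F(y)+y=0,\qquad F\in\mathcal F_\ell, \tag{2}$$
where $\mathcal F_\ell$ is the class of monotone $\ell$-Lipschitz operators on $\mathcal H$, and $\ell=\lambda L$. We assume $\ell\ge8$ throughout. The solution of (2) is denoted by $y_F$. We write $P_X$ for the projection onto $X$, $\mathbb B(y,r)$ for a closed ball, and $\|\cdot\|_\infty$ for the supremum norm of a map.

**Definition 1.** A *variational principle with constant* $B\ge1$ consists of a Hilbert space $\mathcal Z$ and, for each $F\in\mathcal F_\ell$, a differentiable function $K_F:\mathcal Z\to\mathbb R$ with a stationary point $z_F$, such that:

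- **(V1)** $\nabla K_F$ is $B$-Lipschitz;
- **(V2)** $\|z-z_F\|\le\|\nabla K_F(z)\|$ for all $z\in\mathcal Z$;
- **(V3)** $B^{-1}\|y_F-y_{F'}\|\le\|z_F-z_{F'}\|\le B\|F-F'\|_\infty$ for all $F,F'\in\mathcal F_\ell$.

The principle is *strongly convex-concave* if $\mathcal Z=\mathcal P\times\mathcal Q$ and every $K_F(p,q)$ is $1$-strongly convex in $p$ and $1$-strongly concave in $q$. The case $\mathcal Q=\{0\}$ is that of minimization.

The constant in the error bound (V2) is normalized by scaling $K_F$. The left inequality in (V3) holds if $y$ is one of the variables, or a $B$-Lipschitz function of them. The right inequality is the stability requirement. By (V2), it holds whenever $\|\nabla K_F-\nabla K_{F'}\|_\infty\le B\|F-F'\|_\infty$. The space $\mathcal Z$ may be infinite-dimensional, and $z_F$ may carry much more information than $y_F$.

For example, consider the Moreau envelope $K_F(z)=\min_{z'}\{S(z')+\|z-z'\|^2\}$ of the merit function for (2). By [18, Theorem 1], it is a strongly convex principle with $B=2$ and $z_F=(y_F,-y_F)$.

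A *call* to $F$ at $y$ returns the germ of $F$ at $y$. It therefore reveals $F(y)$ and all derivatives that exist there, but cannot distinguish operators which agree near $y$.

**Definition 2.** Let $N\ge1$ and $0\le\theta<1$. An *$(N,\theta)$-procedure* for a principle receives $z\in\mathcal Z$ and a random seed, makes at most $N$ adaptive calls to $F$, and returns $g\in\mathcal Z$. For every $F$ and $z$, with probability at least $2/3$ the output must be *accurate*, that is,
$$\|g-\nabla K_F(z)\|\le\theta\|\nabla K_F(z)\|.$$

Calls may be made anywhere in $\mathcal H$, and all other computation is free. Nothing is stored between evaluations. As usual, procedures are assumed measurable.

On two subclasses of $\mathcal F_\ell$, one call gives an exact gradient. If $F=(\nabla_p f,-\nabla_q f)$ with $f$ convex-concave, take $K_F=f+\frac12\|p\|^2-\frac12\|q\|^2$. If $F$ is affine, take $K_F(y)=\frac12\|F(y)+y\|^2$. On the whole class, one can always solve the subproblem.

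**Proposition 1.** *The functions $K_F(y)=\frac12\|y-y_F\|^2$ form a principle with $B=1$. For $0<\theta<1$, it has a deterministic $(N,\theta)$-procedure with $N=2\lceil6(1+\ell)\ln(1/\theta)\rceil$.*

*Proof.* The operator $G=F+I$ is $1$-strongly monotone, which gives (V3). It is $\kappa$-Lipschitz with $\kappa=1+\ell$. The extragradient step [13], $\hat y=y-G(y)/(2\kappa)$, $y^+=y-G(\hat y)/(2\kappa)$, satisfies the standard estimate
$$\|y^+-y_F\|^2\le\|y-y_F\|^2-\tfrac1\kappa\|\hat y-y_F\|^2-\tfrac34\|\hat y-y\|^2\le\Big(1-\frac3{8\kappa}\Big)\|y-y_F\|^2 .$$
Make $N/2$ steps from $y$, and return $y$ minus the last iterate. □

### 2.1. Elimination of the auxiliary variables

Let $D:=\mathbb B(0,4)$, and let $\mathcal G$ be the class of $(1-4/\ell)$-Lipschitz maps $\Psi:D\to D$. The fixed point of $\Psi$ is denoted by $\operatorname{fix}\Psi$. Calls to $\Psi$ are made in $D$ and return germs relative to $D$.

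We first show that $\mathcal F_\ell$ contains a small copy of $\mathcal G$ on which $z_F$ depends on the solution alone.

**Lemma 1.** *Suppose that a principle with constant $B$ has an $(N,\theta)$-procedure. Then there are a map $\Lambda:D\to\mathcal Z$ and functions $k_\Psi:\mathcal Z\to\mathbb R$, $\Psi\in\mathcal G$, such that:*

1. *$k_\Psi$ satisfies (V1) and (V2), with stationary point $\Lambda(\operatorname{fix}\Psi)$;*
2. *$B^{-1}\|a-a'\|\le\|\Lambda(a)-\Lambda(a')\|\le3B\|a-a'\|$ for all $a,a'\in D$;*
3. *the family $k_\Psi$ has an $(N,\theta)$-procedure which makes its calls to $\Psi$.*

*If the principle is strongly convex-concave, so is every $k_\Psi$.*

*Proof.* Put $\beta:=\ell/(\ell+2)\ge1-2/\ell$. For a $\beta$-Lipschitz map $\Phi:\mathcal H\to\mathcal H$, the operator $F^\Phi:=\frac\ell2(I-\Phi/\beta)$ belongs to $\mathcal F_\ell$, and
$$F^\Phi+I=(1+\ell/2)(I-\Phi).$$
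Hence the solution for $F^\Phi$ is $\operatorname{fix}\Phi$. Write $z(\Phi):=z_{F^\Phi}$. By (V3),
$$\|z(\Phi)-z(\Phi')\|\le B(1+\ell/2)\|\Phi-\Phi'\|_\infty. \tag{3}$$

*Step 1: a category argument.* Let $\mathcal X$ be the complete metric space of bounded $\frac12$-Lipschitz maps of $\mathcal H$, with the supremum distance. For $j\ge1$, let $\mathcal A_j$ be the set of $\Phi\in\mathcal X$ with the following property: $z(\Phi')=z(\Phi)$ for every $\beta$-Lipschitz $\Phi'$ which agrees with $\Phi$ both near $\operatorname{fix}\Phi$ and outside $\mathbb B(\operatorname{fix}\Phi,1/j)$.

These sets cover $\mathcal X$. Indeed, run the procedure for $F^\Phi$ at the point $z(\Phi)$. If $j$ is large, then with probability greater than $2/3$ no call satisfies $0<\|y-\operatorname{fix}\Phi\|\le1/j$. Given $\Phi'$ as above, there is thus a seed for which the runs for $F^\Phi$ and $F^{\Phi'}$ coincide and are both accurate. Accuracy for $F^\Phi$ forces the output to be zero. As $\theta<1$, accuracy for $F^{\Phi'}$ then gives $\nabla K_{F^{\Phi'}}(z(\Phi))=0$, and (V2) yields $z(\Phi')=z(\Phi)$.

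By Baire's theorem, the closure of some $\mathcal A_j$ contains a nonempty open set $\mathcal O$. Take $\Phi\in\mathcal O$, put $\bar y:=\operatorname{fix}\Phi$, and define
$$\bar\Phi(y):=\Phi\big(y-P_{\mathbb B(0,s)}(y-\bar y)\big).$$
For small $s>0$, this map belongs to $\mathcal O$. It equals $\bar y$ on $\mathbb B(\bar y,s)$.

*Step 2: a copy of $\mathcal G$.* Let $R:=4+4\ell$. Let $\chi$ equal $1$ on $[0,4]$, vanish on $[R,\infty)$, and be affine in between. Choose $r>0$ so that $Rr\le s$, $3Rr<1/j$, and $\mathcal O$ contains every element of $\mathcal X$ within distance $4r$ of $\bar\Phi$. For $\Psi\in\mathcal G$, define
$$\Phi_\Psi(\bar y+ru):=\bar\Phi(\bar y+ru)+r\chi(\|u\|)\Psi(P_Du),\qquad u\in\mathcal H .$$
This map is $(1-3/\ell)$-Lipschitz. Its fixed point is $y^\circ:=\bar y+ra$, where $a:=\operatorname{fix}\Psi$. Let $\Phi_a$ be the map obtained in the same way from the constant map with value $a$. Then $\Phi_a\in\mathcal O$.

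*Step 3: $z(\Phi_\Psi)=z(\Phi_a)$.* Both maps fix $y^\circ$. Writing $t=\|y-y^\circ\|$, we have $\|\Phi_a(y)-\Phi_\Psi(y)\|\le2t$, and the difference vanishes for $t\ge2Rr$. For small $\tau>0$, choose a Lipschitz function $\omega:[0,\infty)\to[0,1]$ with
$$\omega(t)=\max\Big\{0,\,1+\frac{\ln(t/\tau)}{4\ell}\Big\}\ \text{ on }(0,\tau],\qquad\omega=1\ \text{ on }[\tau,2Rr],\qquad\omega=0\ \text{ on }[3Rr,\infty).$$
Take $\Phi_i\in\mathcal A_j$ converging to $\Phi_a$, and set $\Phi_i':=(1-\omega(t))\Phi_i+\omega(t)\Phi_\Psi$. By the product rule along segments, the Lipschitz constant of $\Phi_i'$ is at most
$$1-\frac3\ell+\frac1{2\ell}+\operatorname{Lip}(\omega)\|\Phi_i-\Phi_a\|_\infty,$$
which is less than $\beta$ for large $i$. Since $\operatorname{fix}\Phi_i\to y^\circ$, for large $i$ the map $\Phi_i'$ agrees with $\Phi_i$ near $\operatorname{fix}\Phi_i$ and outside $\mathbb B(\operatorname{fix}\Phi_i,1/j)$. Hence $z(\Phi_i')=z(\Phi_i)$. Moreover,
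$$\|\Phi_i'-\Phi_\Psi\|_\infty\le\|\Phi_i-\Phi_a\|_\infty+2\tau .$$
Letting $i\to\infty$ and then $\tau\to0$, the claim follows from (3).

*Step 4: rescaling.* Put $\Lambda(a):=z(\Phi_a)/r$ and $k_\Psi(z):=r^{-2}K_F(rz)$, where $F=F^{\Phi_\Psi}$. Assertion 1 and the last assertion are immediate. Assertion 3 holds because a call to $F$ at $\bar y+ru$ can be answered by a call to $\Psi$ at $P_Du$. The left inequality in assertion 2 follows from (V3). For the right one, apply (3) to the maps built from
$$\Psi(y)=(1-4/\ell)y+4a/\ell\quad\text{and}\quad\Psi'(y)=(1-4/\ell)y+4a'/\ell .$$
Their fixed points are $a$ and $a'$, and $(1+\ell/2)(4/\ell)\le3$. □

From now on we work with the family $k_\Psi$ and its procedure.

### 2.2. Operators which are visible only on a subspace

We next embed a contraction $\Gamma$ of $\mathbb R^m$, $m\in\{2,3\}$, into $\mathcal G$. The embedding is such that a procedure started from a given subspace sees $\Gamma$ on that subspace only.

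Let $\delta>0$ and $0<\zeta\le1$. Let $\mathcal W$ be a finite family of nonzero subspaces of $\mathbb R^m$ with $\|P_WP_{W'}\|\le1-\zeta$ whenever $W\ne W'$. Define
$$\Omega:=\{t\in\mathbb R^m\mid\|t\|\le2\delta,\ \|P_Wt\|\le\delta\ \ \forall W\in\mathcal W\},\qquad\varrho:=I-P_\Omega .$$

**Lemma 2.** *The map $\varrho$ is nonexpansive, and $\|\varrho(t)-t\|\le2\delta$. If $W\in\mathcal W$ and $\operatorname{dist}(t,W)\le\zeta\delta$, then $\varrho(t)=\varrho(P_Wt)\in W$.*

*Proof.* Only the last assertion needs proof. Let $w$ be the projection of $P_Wt$ onto $\mathbb B(0,\delta)$. The projection of $t$ onto the cylinder $\{t'\mid\|P_Wt'\|\le\delta\}$ is $\bar t=w+(t-P_Wt)$. We have $\|\bar t\|\le2\delta$, and $\|P_{W'}\bar t\|\le(1-\zeta)\delta+\zeta\delta$ for $W'\ne W$. Thus $\bar t\in\Omega$. As the cylinder contains $\Omega$, it follows that $\bar t=P_\Omega t$. Hence $\varrho(t)=P_Wt-w$, which lies in $W$ and depends only on $P_Wt$. □

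Set
$$n:=2N,\qquad\alpha:=1-\frac5\ell\ \ge e^{-8/\ell},\qquad\nu:=\Big(\sum_{i=0}^{n-1}\alpha^{2i}\Big)^{1/2}\le\sqrt n .$$
Fix a subspace $\mathcal H_d\subset\mathcal H$ of finite dimension $d>3n$. Let $U=(U_1,\dots,U_n)$ be a uniformly distributed linear isometry from $(\mathbb R^m)^n$ into $\mathcal H_d$. Then
$$J:=\nu^{-1}\sum_{i=1}^n\alpha^{i-1}U_i$$
is a linear isometry from $\mathbb R^m$ into $\mathcal H_d$.

Call $\Gamma:\mathbb R^m\to\mathbb R^m$ *admissible* if it is $\alpha^n$-Lipschitz and $\|\operatorname{fix}\Gamma\|\le4$. For such $\Gamma$, define
$$\Psi_\Gamma(y):=P_D\Big(\nu^{-1}U_1\Gamma\big(\nu\alpha^{1-n}\varrho(U_n^*y)\big)+\alpha\sum_{i=1}^{n-1}U_{i+1}\varrho(U_i^*y)\Big). \tag{4}$$
The ranges of the $U_i$ are orthogonal, so $\Psi_\Gamma$ is $\alpha$-Lipschitz and belongs to $\mathcal G$. Let $a=\operatorname{fix}\Gamma$. If $\varrho$ were the identity, $Ja$ would be the fixed point of (4). Lemma 2 therefore gives
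$$\|\Psi_\Gamma(Ja)-Ja\|\le2\delta\sqrt n,\qquad\|\operatorname{fix}\Psi_\Gamma-Ja\|\le\delta\ell\sqrt n. \tag{5}$$

We abbreviate $k_{\Psi_\Gamma}$ to $k_\Gamma$. For $W\in\mathcal W$, consider the relatively open set
$$V_W:=\{y\in D\mid\operatorname{dist}(U_n^*y,W)<\zeta\delta\}.$$
By Lemma 2, if $\Gamma=\Gamma'$ on $W$, then $\Psi_\Gamma=\Psi_{\Gamma'}$ on $V_W$.

A random object is called *$(W,i)$-determined* if it is a function of $U_1,\dots,U_i$, of the restrictions $U_1|_W,\dots,U_n|_W$, and of seeds independent of $U$. For instance, $Ja$ is $(W,0)$-determined if $a\in W$. Finally, put
$$\pi:=8n^2\exp\big(-(d-3n)\zeta^2\delta^2/128\big). \tag{6}$$

**Lemma 3.** *Let $\Gamma$ be admissible and $W\in\mathcal W$.*

*(a) Let $z\in\mathcal Z$ be $(W,0)$-determined, and run the procedure for $\Psi_\Gamma$ at $z$ with a fresh seed. There is a $(W,N)$-determined vector which equals the output with probability at least $1-\pi$.*

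*(b) Let $z\in\mathcal Z$ be $(W,N)$-determined. With probability at least $1-\pi$, every $\Psi'\in\mathcal G$ which agrees with $\Psi_\Gamma$ on $V_W$ satisfies*
$$\|\nabla k_\Gamma(z)-\nabla k_{\Psi'}(z)\|\le\theta\big(\|\nabla k_\Gamma(z)\|+\|\nabla k_{\Psi'}(z)\|\big). \tag{7}$$

*Proof.* Let $z$ be $(W,i)$-determined, where $i\in\{0,N\}$. We simulate the run, with a fresh seed, by answering its $\mu$-th call with a truncated version of (4). In that version, $\varrho(U_j^*y)$ is replaced by $\varrho(P_WU_j^*y)$ for all $j\ge i+\mu$. The procedure is extended arbitrarily to inconsistent answers.

Since $\varrho(W)\subset W$, the truncated map is $(W,i+\mu)$-determined. By induction, the point $y^\mu$ of the $\mu$-th call is $(W,i+\mu-1)$-determined.

Condition on the information defining $(W,i+\mu-1)$-determined objects. For $j\ge i+\mu$ and a unit vector $e\perp W$, the vector $U_je$ is uniform on the unit sphere of a subspace of dimension at least $d-3n$. As $\|y^\mu\|\le4$, the bound on spherical caps [3, Lemma 2.2] gives
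$$\Pr\big(|\langle U_je,y^\mu\rangle|\ge\zeta\delta/2\big)\le2\exp\big(-(d-3n)\zeta^2\delta^2/128\big).$$
Sum over $\mu$, over $j$, and over an orthonormal basis of $W^\perp$, which has at most two elements. With probability at least $1-\pi/4$,
$$\operatorname{dist}(U_j^*y^\mu,W)<\zeta\delta\qquad\text{for all }\mu\le N\text{ and }i+\mu\le j\le n .$$
In this event, Lemma 2 shows that each truncated map agrees with $\Psi_\Gamma$ near the corresponding call. The simulation is then the true run, and all its calls lie in $V_W$. Taking $i=0$ proves (a).

Now take $i=N$. By Markov's inequality, with probability at least $1-\pi$ the pair $(U,z)$ is such that the run stays in $V_W$ with conditional probability at least $3/4$. For such a pair and any $\Psi'$ as in (b), there is a seed for which the runs for $\Psi_\Gamma$ and $\Psi'$ coincide and are both accurate. This gives (7). □

## 3. The cost of a gradient

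### 3.1. General principles

The idea of the first bound is to join two operators by a sequence of changes of size proportional to $\eta$. Each change is invisible from one of two segments in $\mathcal Z$, which lie $O(\eta)$ apart. By smoothness, it alters the increment of the objective along the first segment by only $O(\eta^2)$. The total alteration is then too small for the error bound to hold.

**Theorem 1.** *Let $\ell\ge8$, $0<\theta<1$ and $\dim\mathcal H\ge(\ell/\theta)^4$. If a variational principle with constant $B$ has an $(N,\theta)$-procedure, then*
$$N\ge\frac\ell{64}\ln\frac1{(9B)^{12}\theta}. \tag{8}$$

*Proof.* Suppose that (8) fails. Then $\theta<9^{-12}$ and $n\le\frac\ell{32}\ln(1/\theta)$. Put
$$M:=\lfloor\theta^{-1/2}\rfloor,\qquad\eta:=1/M,\qquad\rho:=\alpha^n/2,$$
so that $\theta\le\eta^2\le4\theta$. Since $\alpha^n\ge e^{-16N/\ell}>(9B)^3\theta^{1/4}$, we have
$$\rho>200B^3\sqrt\eta. \tag{9}$$
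In particular, $\eta\le\rho/(96B^3)$.

*The operators.* Take $m=2$, $a_0=(1,0)$, $a_1=(1,\eta)$, and $\mathcal W=\{W_0,W_1\}$ with $W_j=\mathbb Ra_j$. We may use $\zeta=\eta^2/4$. Let $\delta=\eta/(\ell\sqrt n)$ and $d=\lceil(\ell/\theta)^4\rceil$. Define
$$\Gamma_i(h,s):=(1,\ i\rho\eta h),\qquad\hat\Gamma_i(h,s):=(1,\ i\rho\eta h+\rho s),\qquad0\le i\le M .$$
These maps are admissible, with fixed points in $\{1\}\times[0,1]$. In particular, $\operatorname{fix}\Gamma_0=a_0$ and $\operatorname{fix}\Gamma_M=(1,\rho)$. By (5), the fixed point of each embedded map is within $\eta$ of the image under $J$ of the original fixed point. For $i<M$,
$$\hat\Gamma_i=\Gamma_i\ \text{ on }W_0,\qquad\hat\Gamma_i=\Gamma_{i+1}\ \text{ on }W_1. \tag{10}$$

*The segments.* Let $z_j:=\Lambda(Ja_j)$ for $j=0,1$. Run the procedure for $\Psi_{\Gamma_M}$ at $z_0$ and at $z_1$ with independent seeds. Let $g_0,g_1$ be the vectors given by Lemma 3(a), and put $w_j:=g_j/(2B)$. The points
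$$z_j+tw_j,\qquad t\in\{0,\eta^2,2\eta^2,\dots,1\},$$
are $(W_j,N)$-determined. Apply Lemma 3(b) at each of them, for each of the pairs in (10) which agree on $W_j$.

Altogether, Lemma 3 is used at most $6M^3$ times. The exponent in (6) has absolute value at least
$$\frac{d\,\theta^3}{4096\,\ell^2n}\ge\frac{\ell}{128\,\theta\ln(1/\theta)}\ge\ell\ln(1/\theta)>2\ln(\ell/\theta).$$
Since $108n^2M^3\le(\ell/\theta)^2$, it follows that $6M^3\pi<4/9$. The two initial runs are both accurate with probability at least $4/9$. We can therefore fix an outcome in which $g_0$ and $g_1$ are accurate and all these instances of (7) hold.

By Lemma 1,
$$\|z_0-z_1\|\le3B\eta,\qquad\|\nabla k_{\Gamma_0}(z_0)\|\le3B^2\eta,$$
$$\|\nabla k_{\Gamma_M}(z_j)\|\le3B^2,\qquad\|\nabla k_{\Gamma_M}(z_0)\|\ge\frac{\rho-\eta}B\ge\frac\rho{2B}.$$
Thus each $g_j$ has error at most $3B^2\eta$, and $\|g_0-g_1\|\le9B^2\eta$. Consequently,
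$$\|g_0\|\ge\frac\rho{4B},\qquad\|w_j\|\le3B,\qquad\|(z_0+w_0)-(z_1+w_1)\|\le8B\eta. \tag{11}$$

For a function $u$ on $\mathcal Z$, write $\Delta_j(u):=u(z_j+w_j)-u(z_j)$. Every $u$ below is a difference of two functions $k_\Gamma$, so its gradient is $2B$-Lipschitz.

*A lower estimate.* For $u=k_{\Gamma_M}-k_{\Gamma_0}$, we have $\|\nabla u(z_0)-g_0\|\le6B^2\eta$. Using (11) and $\eta\le\rho/(96B^3)$, we obtain
$$\Delta_0(u)\ge\langle\nabla u(z_0),w_0\rangle-B\|w_0\|^2\ge\frac{\|g_0\|^2}{4B}-3B\eta\|g_0\|\ge\frac{\|g_0\|^2}{8B}\ge\frac{\rho^2}{128B^3}. \tag{12}$$

*An upper estimate.* The stationary points of all the functions $k_{\Gamma_i}$ and $k_{\hat\Gamma_i}$ lie within $6B$ of $z_0$ and of $z_1$. Their gradients therefore have norm at most $9B^2$ on the two segments $[z_j,z_j+w_j]$.

Let $u$ be the difference of the functions for a pair in (10) agreeing on $W_j$. By (7), $\|\nabla u\|\le18B^2\eta^2$ at the grid points of the $j$-th segment. Hence $\|\nabla u\|\le24B^2\eta^2$ on the whole of that segment, and
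$$|\Delta_j(u)|\le72B^3\eta^2 .$$
If $j=1$, we pass to the other segment by expanding $u$ at the two endpoints:
$$|\Delta_0(u)-\Delta_1(u)|\le2\big(24B^2\eta^2\cdot8B\eta+B(8B\eta)^2\big)\le132B^3\eta^2 .$$
Going from $\Gamma_i$ to $\Gamma_{i+1}$ through $\hat\Gamma_i$, we conclude that $|\Delta_0(k_{\Gamma_{i+1}}-k_{\Gamma_i})|\le276B^3\eta^2$. Summing over $i<M$ gives
$$\Delta_0(k_{\Gamma_M}-k_{\Gamma_0})\le276B^3\eta .$$
Together with (12), this yields $\rho\le188B^3\sqrt\eta$, contrary to (9). □

Combining Theorem 1 with Proposition 1, we obtain the optimal order of the cost.

**Corollary 1.** *Let $\ell\ge8$ and $B\ge1$.*

*(a) If $0<\theta\le(9B)^{-24}$ and $\dim\mathcal H\ge(\ell/\theta)^4$, then the least $N$ for which some variational principle with constant $B$ has an $(N,\theta)$-procedure satisfies*
$$\frac\ell{128}\ln\frac1\theta\le N\le2\Big\lceil6(1+\ell)\ln\frac1\theta\Big\rceil .$$

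*(b) If $\mathcal H$ is infinite-dimensional, no variational principle has an $(N,0)$-procedure, for any $N$.*

*Proof.* Part (a) is immediate. For (b), an $(N,0)$-procedure is an $(N,\theta)$-procedure for every $\theta\in(0,1)$. Let $\theta\to0$ in (8). □

### 3.2. The convex-concave case

Theorem 1 is informative only when $B$ is below a small power of the dimension. This leaves room for reductions whose conditioning deteriorates with the dimension, as it does in randomized smoothing. For strongly convex-concave principles, a different argument applies up to exponentially large $B$.

We shall use two contractions of $\mathbb R^3$ which agree on the plane $W_0:=\{(h,s,t)\mid t=0\}$. For $\sigma=\pm1$, define
$$G_\sigma(s,t):=(2s+4\sigma|t|,\ 3t),\qquad\Gamma_\sigma(h,s,t):=\Big(1,\ (s,t)-\frac1{100}G_\sigma(s,t)\Big),$$
and
$$a_\sigma:=(1,\sigma,0),\qquad b_\sigma^\pm:=(1,-\sigma,\pm1).$$
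Note that $\operatorname{fix}\Gamma_\sigma=(1,0,0)$, and that $a_{-\sigma}$ is the midpoint of $b_\sigma^+$ and $b_\sigma^-$.

**Lemma 4.** *The maps $\Gamma_\sigma$ are $(1-\frac1{2000})$-Lipschitz. For each $b\in\{b_\sigma^+,b_\sigma^-\}$, there is a map $\Gamma'$ with the same Lipschitz bound which agrees with $\Gamma_\sigma$ on $\mathbb Rb$ and fixes $c:=2b-a_\sigma$. Moreover, $\|c\|<4$ and $\operatorname{dist}(c,\mathbb Rb)=\sqrt2$.*

*Proof.* Since $2s^2-4|st|+3t^2\ge\frac25(s^2+t^2)$, the map $G_\sigma$ is $\frac25$-strongly monotone. It is also $\sqrt{29}$-Lipschitz. The squared Lipschitz constant of $\Gamma_\sigma$ is thus at most $1-0.008+0.0029<0.999$.

By symmetry, we may take $\sigma=1$ and $b=(1,-1,1)$. Then $c=(1,-3,2)$, and the last two assertions follow. At the point $hb$, the vector $G:=G_1(-h,h)$ equals $h(2,3)$ if $h\ge0$, and $h(-6,3)$ if $h<0$. In both cases
$$\langle G,(3-h,\,h-2)\rangle\ge h^2,\qquad\|G\|^2\le45h^2 .$$
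Using also $\|hb-c\|^2\le27(h-1)^2+10h^2$, we obtain
$$\|hb-c\|^2-\|\Gamma_1(hb)-c\|^2\ge(h-1)^2+\frac{h^2}{100}\ge\frac{\|hb-c\|^2}{1000}.$$
So the map which equals $\Gamma_1$ on $\mathbb Rb$ and fixes $c$ is $\sqrt{0.999}$-Lipschitz. By Kirszbraun's theorem [11], a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. This gives $\Gamma'$. □

**Theorem 2.** *Let $\ell\ge8$, $0\le\theta\le10^{-3}B^{-5}$ and $\dim\mathcal H\ge\ell^4\ln(\ell B)$. If a strongly convex-concave principle with constant $B$ has an $(N,\theta)$-procedure, then $N>\ell/20000$.*

*Proof.* Suppose that $N\le\ell/20000$. Then $\alpha^n\ge1-5n/\ell\ge1-\frac1{2000}$, so the maps in Lemma 4 are admissible. Take $d=\lceil\ell^4\ln(\ell B)\rceil$.

*Linearization.* A Lipschitz map from an open subset of a finite-dimensional space into a Hilbert space is Fréchet differentiable almost everywhere [4, Chap. 6]. Let $\bar a$ be a relative interior point of $D\cap\mathcal H_d$ at which the restriction of $\Lambda$ has a derivative $E=(E_1,E_2):\mathcal H_d\to\mathcal P\times\mathcal Q$. For small $\tau>0$ and $\Psi\in\mathcal G$, the map
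$$\Psi^\tau(y):=\bar a+\tau\Psi\big(P_D((y-\bar a)/\tau)\big)$$
belongs to $\mathcal G$ and fixes $\bar a+\tau\operatorname{fix}\Psi$. Replace $k_\Psi(z)$ by $\tau^{-2}k_{\Psi^\tau}(\Lambda(\bar a)+\tau z)$, and $\Lambda(a)$ by $(\Lambda(\bar a+\tau a)-\Lambda(\bar a))/\tau$. All conclusions of Lemma 1 are preserved. Taking $\tau$ small, we may assume that $\Lambda(0)=0$ and
$$\|\Lambda(a)-Ea\|\le\frac1{100B^4},\qquad\frac{\|a\|}B\le\|Ea\|\le3B\|a\|\qquad\text{for }a\in D\cap\mathcal H_d. \tag{13}$$
These choices are made before $U$ is drawn.

*Choice of $U$.* Let $m=3$, and let $\mathcal W$ consist of $W_0$ and the four lines $\mathbb Rb_\sigma^\pm$. We may use $\zeta=1/6$. Put $\delta=1/(2\ell n)$. For $a,b\in\mathbb R^3$, write
$$z(a,b):=(E_1Ja,\ E_2Jb),$$
and abbreviate $k_{\Gamma_\sigma}$ to $k_\sigma$.

Let $\Sigma$ be the segment joining $z(a_1,a_{-1})$ and $z(a_{-1},a_1)$. Its length is at most $6B$. Its points have the form $z(a,b)$ with $a,b\in[a_{-1},a_1]$, and so are $(W_0,0)$-determined. Let $M:=\lceil72B^5\rceil$. We apply Lemma 3(b):

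- with $\Gamma_1$ and $W_0$, at $M+1$ equally spaced points of $\Sigma$;
- with $\Gamma_\sigma$ and $\mathbb Rb$, at $z(b,b)$, for each of the four points $b=b_\sigma^\pm$.

There are at most $78B^5$ applications, and (6) gives $\pi\le8\ell^2(\ell B)^{-2500}$. We can therefore fix $U$ for which all of them succeed.

If $\|a\|,\|b\|\le\sqrt3$, then $\|z(a,b)\|\le8B$. All stationary points have norm at most $12B$. Hence all the gradients below have norm at most $20B^2$, and the right-hand side of (7) is at most $40B^2\theta$. Integrating along $\Sigma$, we see that $u:=k_1-k_{-1}$ satisfies
$$\big|u(z(a_1,a_{-1}))-u(z(a_{-1},a_1))\big|\le6B\Big(40B^2\theta+\frac{12B^2}M\Big)<\frac2{B^2}. \tag{14}$$

*An operator with a prescribed solution.* Fix $\sigma$ and $b\in\{b_\sigma^+,b_\sigma^-\}$. Put $W=\mathbb Rb$, and take $c$ and $\Gamma'$ from Lemma 4. For $y\in V_W$, comparing the components under $P_{W^\perp}U_n^*$ gives
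$$\|y-Jc\|\ge\sqrt2\,\nu^{-1}\alpha^{n-1}-\zeta\delta\ge\frac1{\sqrt n}.$$
Since $\Psi_{\Gamma_\sigma}=\Psi_{\Gamma'}$ on $V_W$, it follows from (5) that, for such $y$,
$$\|\Psi_{\Gamma_\sigma}(y)-Jc\|\le\alpha\|y-Jc\|+\frac1{\ell\sqrt n}\le\Big(1-\frac4\ell\Big)\|y-Jc\| .$$
Kirszbraun's theorem, followed by projection onto $D$, now yields $\Psi'\in\mathcal G$ which agrees with $\Psi_{\Gamma_\sigma}$ on $V_W$ and fixes exactly the point $Jc$.

Let $A_\sigma$ and $A'$ be the monotone operators $(\nabla_pk,-\nabla_qk)$ associated with $k=k_\sigma$ and $k=k_{\Psi'}$, respectively. As $A'$ vanishes at $\Lambda(Jc)$,
$$\langle A'(EJb),\,EJb-\Lambda(Jc)\rangle\ge0 .$$
We have $b-c=a_\sigma-b$, and this vector has norm $\sqrt5$. Using (13), and then (7) at $z(b,b)=EJb$, we obtain
$$\langle A_\sigma(EJb),\,EJ(a_\sigma-b)\rangle\ge-\frac{20B^2}{100B^4}-40B^2\theta\cdot7B\ge-\frac1{2B^2}. \tag{15}$$

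*Use of convexity.* Define
$$H_\sigma(a,b):=k_\sigma(z(a,b))-k_\sigma(z(b,a)).$$
This function is antisymmetric, convex in $a$, and concave in $b$. The strong convexity and concavity of $k_\sigma$ give
$$H_\sigma(a,b)\ge\langle A_\sigma(EJb),EJ(a-b)\rangle+\tfrac12\|EJ(a-b)\|^2 .$$
By (13) and (15),
$$H_\sigma(a_\sigma,b_\sigma^\pm)\ge-\frac1{2B^2}+\frac5{2B^2}=\frac2{B^2}.$$
Concavity in the second argument implies $H_\sigma(a_\sigma,a_{-\sigma})\ge2/B^2$. Adding the inequalities for $\sigma=1$ and $\sigma=-1$, we arrive at
$$u(z(a_1,a_{-1}))-u(z(a_{-1},a_1))=H_1(a_1,a_{-1})+H_{-1}(a_{-1},a_1)\ge\frac4{B^2},$$
which contradicts (14). □

In particular, fix $\ell$ and consider strongly convex-concave principles on $\mathbb R^d$ whose constants grow polynomially, or just subexponentially, with $d$. For all large $d$, an exact gradient requires more than $\ell/20000$ calls in the worst case. By Proposition 1, $O(\ell)$ calls already suffice to halve the distance from any point to the solution.

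## 4. Concluding remarks

The merit function of [18] shows that a monotone proximal subproblem is equivalent to a strongly convex minimization problem. We have shown that, in high dimension, no equivalence satisfying (V1)–(V3) has accurate gradients that are cheap for all Lipschitz monotone operators. Auxiliary variables do not help, and neither does the passage from minima to saddle points. On the subclass of saddle operators, by contrast, one call gives an exact gradient.

The results concern the worst case over $\mathcal F_\ell$. They do not restrict structured reformulations such as those of [1, 10], or principles designed for operators with Lipschitz derivatives. Nor do they cover nonsmooth or constrained reformulations, unbiased gradient estimates of large variance, or methods which retain information between evaluations. Finally, both proofs use the Lipschitz stability in (V3), and we do not know whether it can be weakened to continuity.

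## References

1. Aghassi, M., Bertsimas, D., Perakis, G. (2006): Solving asymmetric variational inequalities via convex optimization. *Oper. Res. Lett.* **34**, 481–490
2. Auchmuty, G. (1989): Variational principles for variational inequalities. *Numer. Funct. Anal. Optim.* **10**, 863–874
3. Ball, K. (1997): An elementary introduction to modern convex geometry. In: Levy, S., ed., *Flavors of Geometry*, pp. 1–58, Cambridge University Press
4. Benyamini, Y., Lindenstrauss, J. (2000): *Geometric Nonlinear Functional Analysis*, Vol. 1. American Mathematical Society
5. Blum, M., Impagliazzo, R. (1987): Generic oracles and oracle classes. In: *Proc. 28th IEEE Symposium on Foundations of Computer Science*, pp. 118–126
6. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A. (2020): Lower bounds for finding stationary points I. *Math. Program.* **184**, 71–120
7. Fitzpatrick, S. (1988): Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.* **20**, 59–65
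8. Fukushima, M. (1992): Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Math. Program.* **53**, 99–110
9. Ghoussoub, N. (2009): *Self-dual Partial Differential Systems and Their Variational Principles*. Springer
10. Juditsky, A., Nemirovski, A. (2021): On well-structured convex-concave saddle point problems and variational inequalities with monotone operators. arXiv:2102.01002
11. Kirszbraun, M.D. (1934): Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* **22**, 77–108. For Hilbert spaces, see [4, Chap. 1]
12. Kornowski, G., Shamir, O. (2021): Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763
13. Korpelevich, G.M. (1976): The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody* **12**, 747–756
14. Krauss, E. (1985): A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. *Nonlinear Anal.* **9**, 1381–1399
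15. Li, Y., Zhang, H., Zhang, C., Wu, W., Zheng, C., Fang, C., Li, H., Lin, Z. (2026): Near-optimal higher-order oracle complexity for convex–concave minimax optimization. arXiv:2609.28246
16. Nemirovsky, A.S., Yudin, D.B. (1983): *Problem Complexity and Method Efficiency in Optimization*. Wiley
17. Pappalardo, M., Mastroeni, G., Passacantando, M. (2016): Merit functions: a bridge between optimization and equilibria. *Ann. Oper. Res.* **240**, 271–299
18. Solodov, M.V., Svaiter, B.F. (2000): Error bounds for proximal point subproblems and associated inexact proximal point algorithms. *Math. Program.* **88**, 371–389
19. Woodworth, B., Srebro, N. (2016): Tight complexity bounds for optimizing composite objectives. In: *Advances in Neural Information Processing Systems* 29
20. Zhang, J., Hong, M., Zhang, S. (2022): On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.* **194**, 901–935
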